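# Jacobian Sparsity Identifies Domain Transfer up to Exactly 2D − 1 Nonzeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain transfer (DT) learns a map between two $D$-dimensional distributions from mostly unpaired samples. Shrestha et al. (2026) proposed to minimize the expected number of nonzero Jacobian entries, subject to distribution matching and one paired anchor. We ask how sparse a *wrong* transfer map can be. We show that every smooth transport can be approximated by exact transports that fit any finite set of anchors and have at most $2D-1$ nonzero Jacobian entries outside a set of arbitrarily small probability. We then determine which analytic maps the criterion identifies. For an analytic source with independent coordinates, they are exactly the maps whose Jacobian graph is a forest. For a generic source, they are the maps with at most $2D-1$ nonzeros. For all sources at once, they are the permuted coordinate-wise maps. One anchor suffices in each positive case, and no finite number helps in any negative case. In particular, a structurally sparse analytic map that mixes every coordinate is never a solution of the criterion.

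## 1 Introduction

DT seeks the content-preserving map from a source distribution to a target distribution. Distribution matching cannot determine this map, because composing it with a measure-preserving automorphism (MPA) of the source leaves the output distribution unchanged.

### 1.1 Sparsity and Spurious Transports

One remedy is to match several labeled conditional distributions (Shrestha & Fu, 2024). Shrestha, Timilsina, Nguyen and Fu (2026) proposed a much cheaper one: select the transport with the sparsest Jacobian, and use a single aligned pair to remove the remaining ambiguity.

This works only if no spurious transport is sparser than the ground truth. The familiar spurious transports, such as the triangular maps of Rosenblatt (1952) and Knothe (1957), typically have about $D^2/2$ nonzeros. They pose no threat to a local map with a few nonzeros per row. To our knowledge, however, the smallest expected count attainable by a spurious transport has not been studied.

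### 1.2 Contributions

*(i) Sparse Approximation of Every Transport.* Any transport, however misaligned, has approximations whose expected count is at most $2D-1+\varepsilon$. They match the distributions and all anchors exactly.

*(ii) Necessary and Sufficient Conditions for Identifiability.* We characterize the identified maps for independent sources, for generic sources, and uniformly over all sources. The competitors are all smooth diffeomorphisms, and no assumption involves the learned map.

*(iii) Consequences for Structural Sparsity and Masked Probes.* Structural sparsity forces at least $2D$ nonzeros when no coordinate is isolated, which is just above the threshold. Counting with random masks of size $S$ lowers the bound in (i) to $D-1+D/S$.

**Notation.** Throughout, $D\ge2$ and "smooth" means $C^\infty$. We write $J_g$ for the Jacobian of $g$, $g_\#p$ for a push-forward, and $\|\cdot\|_0$ for the number of nonzero entries. A subset of $[D]\times[D]$ is viewed as a bipartite graph on $D$ outputs (rows) and $D$ inputs (columns). A function is *flat* at a point if it and all its derivatives vanish there. A diffeomorphism is *compactly supported* if it is the identity outside a compact set.

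## 2 Background

### 2.1 The Anchored Sparsity Criterion

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^D$ be connected open sets. A *source* is a smooth, strictly positive density $p$ on $\mathcal X$. The ground truth is a smooth diffeomorphism $g^\star:\mathcal X\to\mathcal Y$, and the target is $q=g^\star_\#p$. Let $\mathcal T$ be the set of *transports*, that is, smooth diffeomorphisms $g:\mathcal X\to\mathcal Y$ with $g_\#p=q$.

Given finitely many distinct anchors $x^{(\ell)}$, $\ell\in\mathcal E$, the criterion of Shrestha et al. (2026) is

$$
\min_{g\in\mathcal T}\ L(g):=\mathbb E_{x\sim p}\|J_g(x)\|_0
\quad\text{s.t.}\quad g(x^{(\ell)})=g^\star(x^{(\ell)}),\ \ \ell\in\mathcal E. \tag{1}
$$

**Definition 2.1.** The criterion *succeeds* if, with one anchor drawn from $p$, the map $g^\star$ is almost surely the unique solution of (1). It *fails* if $g^\star$ is not a solution of (1) for any finite set of anchors.

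The *Jacobian graph* of $g^\star$ is $\mathcal F=\{(i,j):\partial_jg^\star_i\not\equiv0\}$. It contains a perfect matching because $J_{g^\star}$ is invertible. If $g^\star$ is real-analytic, then $\operatorname{supp}J_{g^\star}=\mathcal F$ a.e., so $L(g^\star)=|\mathcal F|$.

### 2.2 Prior Art: Structural Sparsity

Zheng et al. (2022) call $\mathcal F$ *structurally sparse* if, for each input $k$, the supports of some rows of $\mathcal F$ intersect exactly in $\{k\}$. They use this condition to identify nonlinear mixtures up to permutation and coordinate-wise maps. Theorem 3.4 of Shrestha et al. (2026) builds on their result and concludes that any solution of (1) equals $g^\star$.

Both theorems include a regularity assumption that involves the learned map (Assumption 3.3 in the latter paper). Zheng et al. (2026) weaken the structural condition, but compare only candidates that differ by a rotation.

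The two works of Zheng et al. count the entries that are nonzero *somewhere*. Problem (1) instead averages the count at each point. This difference matters for our negative results. Our positive results hold for both counts, since the first is at least $L(g)$, with equality at an analytic $g^\star$.

### 2.3 Related Tools

Theorem 3.1 below is in the spirit of Lusin-type theorems, which prescribe a derivative outside a small set (Alberti, 1991; Goldstein et al., 2023). Those theorems produce $C^1$ maps and have no push-forward constraint. Our construction rearranges small cubes, an idea going back to Lax (1971), and relies on the extension theorems of Palais (1960) and Moser (1965). Goldstein and Hajłasz (2015) use related measure-preserving modifications.

Our lower bounds use two known techniques. The first reads independence from the Hessian of a log-density, as in Spantini et al. (2018). The second is the dimension count behind multijet transversality (Golubitsky & Guillemin, 1973). That generic densities break symmetries has been shown for isometric alignment by Syrota et al. (2026). There the candidate symmetries form a compact Lie group, whereas ours form an infinite-dimensional family.

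## 3 What the Criterion Identifies

### 3.1 Every Transport Has Sparse Approximations

Suppose that $p$ and $q$ both factor into smooth positive functions over a partition $B_1,\dots,B_c$ of $[D]$. The trivial partition, with $c=1$, is always allowed. Choose an index $d_b\in B_b$ in each block and set

$$
\mathcal A=\{(i,i):i\in[D]\}\ \cup\ \bigcup_{b=1}^c\{d_b\}\times B_b,\qquad |\mathcal A|=2D-c .
$$

For $c=1$, this is the diagonal together with one full row.

**Theorem 3.1 (Sparse approximation).** *For every $g_0\in\mathcal T$, every finite set of anchors and every $\varepsilon>0$, there is a feasible point $g$ of (1) such that*

$$
\Pr_{x\sim p}\big[\,\|g(x)-g_0(x)\|_2\le\varepsilon\ \text{ and }\ \operatorname{supp}J_g(x)\subseteq\mathcal A\,\big]\ge1-\varepsilon .
$$

*In particular, $L(g)\le 2D-c+\varepsilon D^2$.*

The map $g_0$ need not respect the anchors. Thus, whenever $L(g^\star)>2D-1$, every content-misaligned transport is a limit in probability of feasible maps that (1) strictly prefers to $g^\star$.

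Appendix A contains the proof. The idea is to make both densities locally uniform by changing one coordinate per block, and then to match small cubes by translations.

### 3.2 The Identifiability Theorem

In this subsection, $\mathcal X=\mathcal Y=\mathbb R^D$. To define a generic source, fix any source $p_0$ and any $\eta>0$, and add a small random Gaussian mixture:

$$
p\ \propto\ u:=p_0+\sum_{k\in\mathbb N^D}w_k\psi_k,\qquad \psi_k(x)=e^{-\|x-k\|_2^2/2}. \tag{2}
$$

Here $\mathbb N=\{0,1,\dots\}$, $|k|=\sum_ik_i$, and the weights $w_k\sim\mathrm{Unif}[0,\eta2^{-|k|}]$ are independent. The density $p$ is smooth, and it tends to $p_0$ in total variation as $\eta\to0$.

**Theorem 3.2 (Characterization).** *Let $g^\star$ be a real-analytic diffeomorphism of $\mathbb R^D$ with Jacobian graph $\mathcal F$.*

*(a) Independent coordinates. Suppose that $p$ is analytic and that one of $p,q$ is a product of one-dimensional densities. The criterion succeeds if $\mathcal F$ is a forest, and fails otherwise. In the forest case, the anchor cannot be dropped. In both cases the infimum in (1) is $2D-c$, where $c$ is the largest number of mutually independent groups of coordinates under the other density.*

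*(b) Generic sources. If $|\mathcal F|\le2D-1$, the criterion succeeds for almost every source (2). If $|\mathcal F|\ge2D$, it fails for every source.*

*(c) All sources. If $\mathcal F$ is a perfect matching, the criterion succeeds for every source. Otherwise, it fails for some source.*

The positive half of (c) is essentially the anchor argument of Shrestha et al. (2026), which we extend to forests. Appendix B proves the theorem in three steps, outlined here.

*Step 1: Connectivity gives the lower bound.* A graph on $2D$ vertices with fewer than $2D-1$ edges is disconnected. A transport with such a graph splits, to infinite order, into maps on separate groups of coordinates. In (a), the dependence structure limits the number of groups. In (b), genericity excludes any splitting except where the transport agrees with $g^\star$.

*Step 2: There are finitely many minimizers.* These bounds hold at every point, so a map attaining them cannot change its graph from one region to another. Its graph is a fixed forest unless the map is $g^\star$. Forest transports are triangular, there are finitely many of them, and one anchor separates them.

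*Step 3: In the remaining cases, a sparser map exists.* Theorem 3.1 supplies it in (a) and (b). For (c), we construct a source with a suitable periodic MPA.

### 3.3 Consequences for Structural Sparsity

Call an input *isolated* if its component in $\mathcal F$ is a single edge.

**Corollary 3.3.** *Let $g^\star:\mathcal X\to\mathcal Y$ be analytic and structurally sparse. If no input is isolated, the criterion fails for every source. In the setting of Theorem 3.2(a), it fails unless every input is isolated.*

*Proof.* Suppose that input $k$ appears in only one row. By structural sparsity, that row has support $\{k\}$, so $k$ is isolated. Hence a component with $n\ge2$ inputs has at least $2n$ edges. It also has exactly $n$ outputs, so it contains a cycle. If no input is isolated, then $|\mathcal F|\ge2D$ and Theorem 3.1 applies. The second claim follows from Theorem 3.2(a). ∎

In these cases, Theorem 3.4 of Shrestha et al. (2026) can hold only vacuously: either (1) has no solution, or its solutions violate the regularity assumption.

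**Example 3.4.** Let $D\ge3$, let $p$ be standard Gaussian, and put $g^\star_i(x)=x_i+\tfrac12\sin x_{i+1}$ for $i<D$.

- With $g^\star_D(x)=x_D$, the graph is a path. Structural sparsity is violated, yet one anchor identifies $g^\star$.
- With $g^\star_D(x)=x_D+\tfrac12\sin x_1$, the graph is a cycle. Structural sparsity holds, yet no finite set of anchors makes $g^\star$ a solution.

Both maps are diffeomorphisms, since each is the identity plus a contraction.

## 4 The Effect of Masked Probes

For scalability, Shrestha et al. (2026) introduce the proxy $Q_S(J)=\frac DS\,\mathbb E_z\|Jz\|_0$. The probe $z$ has independent standard Gaussian entries on a uniformly random set of $S$ coordinates and is zero elsewhere. They prove that $Q_S(J)$ is close to $\|J\|_0$ when the probe and all rows are sufficiently sparse. The competitors of Theorem 3.1 concentrate their nonzeros in one row, which this proxy discounts.

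**Proposition 4.1.** *Let $2\le S\le D-1$, let $g^\star$ be analytic, and replace $\|J_g\|_0$ in (1) by $Q_S(J_g)$. For every source, the infimum is at most $D-1+D/S$. The criterion fails in each of the following cases:*

1. *More than $(D-1)/S$ outputs of $g^\star$ depend on two or more inputs.*
2. *The graph $\mathcal F$ is connected, and at least two outputs depend on two or more inputs.*

*Proof.* Almost surely, an entry of $Jz$ is nonzero exactly when the mask meets the support of its row. A row with $t$ nonzeros therefore contributes

$$
\omega(t)=\frac DS\left(1-\binom{D-t}{S}\Big/\binom DS\right).
$$

Since $\omega(1)=1$ and $\omega(D)=D/S$, Theorem 3.1 with $c=1$ bounds the infimum as stated.

For $1\le t<D$, let $\Delta_t=\omega(t+1)-\omega(t)=\binom{D-t-1}{S-1}/\binom{D-1}{S-1}$. Set $\Delta_t=0$ for $t\ge D$. Then

$$
\tfrac{D-S}{D-1}=\Delta_1>\Delta_2\ge\Delta_3\ge\dots\ge0,\qquad \sum_t\Delta_t=\tfrac{D-S}S ,
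$$

and the bound on the infimum equals $D+\sum_t\Delta_t$. If row $i$ of $\mathcal F$ has $t_i$ entries, the objective at $g^\star$ is $D+\sum_i(\Delta_1+\dots+\Delta_{t_i-1})$.

In case 1, the copies of $\Delta_1$ alone sum to more than $(D-S)/S$. In case 2, list the terms of the double sum row by row. There are $|\mathcal F|-D\ge D-1$ of them, and the $j$-th is at least $\Delta_j$. The inequality is strict at the second occurrence of $\Delta_1$. In both cases, the objective at $g^\star$ exceeds the bound. ∎

Thus the path in Example 3.4 is identified by the exact count, but by none of these masked counts. With the MNIST parameters of Shrestha et al. (2026), $D=1024$ and $S=102$, case 1 applies as soon as eleven output pixels mix inputs.

## 5 Conclusion

Expected Jacobian sparsity can identify a transfer map with up to $2D-1$ nonzeros, the size of a spanning tree on the inputs and outputs. Above this value, it prefers approximations of every spurious transport to the ground truth. For analytic sources with independent coordinates, the identified analytic maps are exactly those whose graph is a forest. Anchors break ties among minimizers, but they never change the infimum.

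**Limitations.** The results concern population distributions and support counts. The competitors in Theorem 3.1 may have large derivatives on a small set and change their pattern there. Our negative results therefore do not cover the $\ell_1$ surrogate used in the experiments of Shrestha et al. (2026), Lipschitz-constrained models, or the global count of Zheng et al. (2022). They do show that a guarantee for denser maps must rely on more than problem (1).

## References

- Alberti, G. (1991). A Lusin type theorem for gradients. *J. Funct. Anal.* 100.
- Boothby, W. M. (1969). Transitivity of the automorphisms of certain geometric structures. *Trans. AMS* 137.
- Goldstein, P., Grochulska, Z., and Hajłasz, P. (2023). Constructing diffeomorphisms and homeomorphisms with prescribed derivative. arXiv:2312.13078.
- Goldstein, P. and Hajłasz, P. (2015). A measure and orientation preserving homeomorphism with approximate Jacobian equal −1 almost everywhere. arXiv:1510.05575.
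- Golubitsky, M. and Guillemin, V. (1973). *Stable Mappings and Their Singularities.* Springer.
- Hirsch, M. W. (1976). *Differential Topology.* Springer.
- Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* 4.
- Lax, P. D. (1971). Approximation of measure preserving transformations. *Comm. Pure Appl. Math.* 24.
- Michor, P. W. and Vizman, C. (1994). $n$-transitivity of certain diffeomorphism groups. *Acta Math. Univ. Comenianae* 63.
- Moser, J. (1965). On the volume elements on a manifold. *Trans. AMS* 120.
- Palais, R. S. (1960). Extending diffeomorphisms. *Proc. AMS* 11.
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.
- Shrestha, S. and Fu, X. (2024). Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR.*
- Shrestha, S., Timilsina, S., Nguyen, H.-S., and Fu, X. (2026). Domain transfer becomes identifiable via a single alignment. *ICML.* arXiv:2605.17918.
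- Spantini, A., Bigoni, D., and Marzouk, Y. (2018). Inference via low-dimensional couplings. *JMLR* 19.
- Syrota, S., Lopez I Serrano, A., Franck, J., and Hauberg, S. (2026). Identifiable alignment of unpaired representations. arXiv:2611.11460.
- Zheng, Y., Ng, I., and Zhang, K. (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS.*
- Zheng, Y., Klindt, D., Balestriero, R., and Schölkopf, B. (2026). DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457.

## Appendix A. Proof of Theorem 3.1

We use two lemmas, proved in Section A.1. A *disc* is a smoothly embedded closed $D$-ball. A map $\phi$ *preserves $p$* if $(p\circ\phi)\,|\det J_\phi|=p$.

**Lemma A.1 (Extension).** *Let $K$ be a finite union of disjoint discs in a connected open set $U\subseteq\mathbb R^D$. Let $\phi$ be an orientation-preserving embedding of a neighborhood of $K$ into $U$. Then some compactly supported diffeomorphism of $U$ equals $\phi$ near $K$. If $\phi$ preserves $p$, this diffeomorphism can be chosen to preserve $p$.*

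**Lemma A.2 (Fitting the anchors).** *Every $g\in\mathcal T$ can be modified on a compact set of arbitrarily small probability to become feasible for (1). Hence the criterion fails whenever some $g\in\mathcal T$ has $L(g)<L(g^\star)$.*

*Proof of Theorem 3.1.*

**1. Uniformizing charts.** Write $p=\prod_bp_b(x_{B_b})$. On an open box in $\mathcal X$, define a map $\alpha$ as follows. For each $b$, let $\alpha_{d_b}$ be the integral of $p_b$ in the variable $x_{d_b}$ from a fixed base value. For all other indices, let $\alpha_i=x_i$.

Then $\alpha$ is a diffeomorphism onto its image, $\det J_\alpha=p$, and $\operatorname{supp}J_\alpha\subseteq\mathcal A$. Thus $\alpha$ carries $p$ to Lebesgue measure. Define $\beta$ from $q$ on boxes in $\mathcal Y$ in the same way. The matrices supported in $\mathcal A$ form an algebra containing the diagonal matrices, so $J_{\beta^{-1}}$ is also supported in $\mathcal A$.

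**2. Localization.** By the Vitali covering theorem, there are finitely many disjoint open balls $U$, of total probability greater than $1-\varepsilon/3$, with two properties. First, $U$ lies in a box in $\mathcal X$. Second, $g_0(U)$ has diameter at most $\varepsilon$ and lies in a box in $\mathcal Y$.

**3. Matching cubes.** Fix one such $U$. The open sets $\alpha(U)$ and $\beta(g_0(U))$ both have Lebesgue measure $\Pr(U)$. For a fine enough grid, we can therefore select closed grid cubes $C_1,\dots,C_n\subset\alpha(U)$ and $C_1',\dots,C_n'\subset\beta(g_0(U))$ that fill almost all of these sets. Inside the interior of each $C_j$, choose a disc $E_j$, large enough that $\sum_j\operatorname{vol}(E_j)>(1-\varepsilon/3)\Pr(U)$.

Let $\tau_j:C_j\to C'_j$ be the isometry with linear part $\operatorname{diag}(\pm1,1,\dots,1)$, where the sign is that of $\det J_{g_0}$. On the disjoint open sets $\alpha^{-1}(\operatorname{int}C_j)$, define

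$$
\phi=g_0^{-1}\circ\beta^{-1}\circ\tau_j\circ\alpha .
$$

This is an embedding into $U$ that preserves both orientation and $p$. Lemma A.1 gives a compactly supported, $p$-preserving diffeomorphism $m_U$ of $U$ that equals $\phi$ near the discs $K_j=\alpha^{-1}(E_j)$.

**4. Assembly.** Let $m$ equal $m_U$ on each $U$ and the identity elsewhere. Then $g_1=g_0\circ m$ belongs to $\mathcal T$. Since $m(U)=U$, we have $\|g_1-g_0\|_2\le\varepsilon$ everywhere. Near each $K_j$, we have $g_1=\beta^{-1}\circ\tau_j\circ\alpha$, whose Jacobian is supported in $\mathcal A$. These discs have total probability greater than $1-2\varepsilon/3$. Finally, apply Lemma A.2 to $g_1$, with a set of probability less than $\varepsilon/3$. ∎

### A.1 Proofs of Lemmas

We use three classical results for a connected open set $U\subseteq\mathbb R^D$, $D\ge2$.

- **Disc theorem** (Palais, 1960; Hirsch, 1976, Ch. 8, Thm. 3.1). If $e,e'$ are orientation-preserving embeddings of the closed $D$-ball into $U$, then $e'=\Psi\circ e$ for some compactly supported diffeomorphism $\Psi$ of $U$.
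- **Moser's theorem** (1965), in its compactly supported form. Let $p,\tilde p$ be smooth and positive on $U$. If $p-\tilde p$ has compact support and integral zero, then some compactly supported diffeomorphism of $U$ pushes $p$ to $\tilde p$.
- **Multiple transitivity** (Boothby, 1969; Michor & Vizman, 1994). For every $n$, the compactly supported $p$-preserving diffeomorphisms of $U$ act transitively on $n$-tuples of distinct points.

*Proof of Lemma A.1.* Enlarge the discs slightly to disjoint discs $K'_j$ in the domain of $\phi$. Suppose that a compactly supported diffeomorphism $\Psi$ already equals $\phi$ on $K'_1,\dots,K'_{j-1}$, starting with the identity for $j=1$. Then $\Psi$ and $\phi$ both embed $K'_j$ into $U\setminus\phi(K'_1\cup\dots\cup K'_{j-1})$, preserving orientation. This set is connected because $D\ge2$. The disc theorem, applied in it, corrects $\Psi$ on $K_j'$ without changing it on the earlier discs. Induction gives the first claim.

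Now suppose that $\phi$ preserves $p$. Set $\tilde p=(p\circ\Psi)\det J_\Psi$, so that $\Psi$ pushes $\tilde p$ to $p$. The difference $p-\tilde p$ has integral zero and compact support in the connected open set $U\setminus K$. Moser's theorem gives a diffeomorphism $\Xi$, compactly supported in $U\setminus K$, that pushes $p$ to $\tilde p$. The required map is $\Psi\circ\Xi$. ∎

*Proof of Lemma A.2.* Join all the points $x^{(\ell)}$ and $g^{-1}(g^\star(x^{(\ell)}))$ by a polygonal path in $\mathcal X$. The path is a null set, so it has a connected open neighborhood $W$ of arbitrarily small probability. By multiple transitivity, some $p$-preserving diffeomorphism $m$, compactly supported in $W$, sends each $x^{(\ell)}$ to $g^{-1}(g^\star(x^{(\ell)}))$. Then $g\circ m$ is feasible, and $L(g\circ m)\le L(g)+D^2\Pr(W)$. ∎

## Appendix B. Proof of Theorem 3.2

For $g\in\mathcal T$, define its *local graph* at $x$ by

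$$
\mathcal P_g(x)=\{(i,j):\partial_jg_i\text{ is not flat at }x\}.
$$

It has four elementary properties.

- **(P1)** $\mathcal P_g(x)\subseteq\mathcal P_g(x')$ for all $x'$ near $x$.
- **(P2)** $\mathcal P_g(x)$ contains $\operatorname{supp}J_g(x)$, and hence a perfect matching. Each component therefore has equally many inputs and outputs.
- **(P3)** $\mathcal P_g(x)=\operatorname{supp}J_g(x)$ for a.e. $x$. More generally, a smooth function $f$ is flat at almost every point of its zero set. Indeed, each non-flat zero lies on one of the countably many hypersurfaces $\{\partial^a f=0,\ \nabla\partial^a f\ne0\}$.
- **(P4)** $\mathcal P_{g^\star}(x)=\mathcal F$ for all $x$, by analyticity.

The following lemmas are proved in Section B.1.

**Lemma B.1 (One anchor suffices).** *Suppose that $|\mathcal P_g(x)|\ge|\mathcal F|$ for all $g\in\mathcal T$ and all $x$. Suppose also that equality occurs only if $\mathcal P_g(x)$ is a forest or $g-g^\star$ is flat at $x$. Then the criterion succeeds.*

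**Lemma B.2 (Independent coordinates).** *In the setting of Theorem 3.2(a), the graph $\mathcal P_g(x)$ has at most $c$ components for all $g\in\mathcal T$ and all $x$. If $\mathcal F$ is a forest, it has exactly $c$ components.*

**Lemma B.3 (Generic sources).** *For almost every source (2), the following holds for all $g\in\mathcal T$ and all $x$: if $\mathcal P_g(x)$ is disconnected, then $g-g^\star$ is flat at $x$.*

*Proof of Theorem 3.2.* Recall that a graph with $2D$ vertices and $\kappa$ components has at least $2D-\kappa$ edges, with equality exactly for forests.

**Part (a).** By Lemma B.2, $|\mathcal P_g(x)|\ge2D-c$, with equality only for forests. By (P3), $L(g)\ge2D-c$ on $\mathcal T$. A product density factors over every partition, so Theorem 3.1 applies with $c$ blocks. The infimum is therefore $2D-c$.

If $\mathcal F$ has a cycle, then $|\mathcal F|>2D-c$ and the criterion fails. If $\mathcal F$ is a forest, then $|\mathcal F|=2D-c$ by Lemma B.2, and Lemma B.1 gives success.

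To see that the anchor is needed, let $\Phi$ be the distribution function of one coordinate of the product density. Composing $g^\star$ with the MPA $t\mapsto\Phi^{-1}(1-\Phi(t))$ in that coordinate gives a second transport with the same objective value.

**Part (b).** If $|\mathcal F|\ge2D$, Theorem 3.1 gives failure. Suppose that $|\mathcal F|\le2D-1$ and that the conclusion of Lemma B.3 holds. If $\mathcal P_g(x)$ is disconnected, then $g-g^\star$ is flat at $x$, so $\mathcal P_g(x)=\mathcal F$. If it is connected, then $|\mathcal P_g(x)|\ge2D-1\ge|\mathcal F|$, with equality only for a tree. Lemma B.1 applies.

**Part (c).** If $|\mathcal F|=D$, then (P2) verifies the hypotheses of Lemma B.1 for every source.

Suppose instead that $|\mathcal F|\ge D+1$. Let $n=D^2$, let $R$ rotate the first two coordinates by $2\pi/n$, and put $z_k=R^ke_1$ for $0\le k<n$. Let $\Lambda=\operatorname{diag}(\pm1,1,\dots,1)$ have the same orientation as $g^\star$. Starting from $\phi_0=\mathrm{Id}$, define for $0\le k\le n-2$

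$$
a_k(x)=g^\star(z_{k+1})+\Lambda(x-z_k),\qquad
\phi_{k+1}=(g^\star)^{-1}\circ a_k\circ\phi_k\circ R^{-1}.
$$

By induction, $\phi_k$ preserves orientation and fixes $z_k$. Lemma A.1 gives a diffeomorphism $\Psi$ of $\mathbb R^D$ that equals $\phi_k$ near $z_k$ for every $k$. Set

$$
g=g^\star\circ\Psi\circ R\circ\Psi^{-1},\qquad
p=\Psi_\#\Big(\frac1n\sum_{k=0}^{n-1}\mathcal N(z_k,\sigma^2I)\Big).
$$

The Gaussian mixture is $R$-invariant, so $g\in\mathcal T$ for every $\sigma>0$. For $k\le n-2$, the map $g$ equals $a_k$ near $z_k$, and its Jacobian is diagonal there. As $\sigma\to0$, the source concentrates equally on the points $z_k$. Hence

$$
\limsup_{\sigma\to0}L(g)\le\frac{(n-1)D+D^2}{n}=D+1-\frac1D<|\mathcal F| .
$$

By Lemma A.2, the criterion fails for small $\sigma$. ∎

### B.1 Proofs of Lemmas

A forest containing a perfect matching becomes lower triangular after relabeling the inputs and outputs. To see this, place the matching on the diagonal. The off-diagonal entries then define a directed graph on $[D]$, and a directed cycle would give a cycle in the forest. So the directed graph has a topological order.

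If a diffeomorphism of $\mathbb R^D$ has a lower triangular Jacobian, its $k$-th coordinate depends only on $x_{\le k}$. The same holds for its inverse. Its diagonal derivatives never vanish, so they have constant signs.

*Proof of Lemma B.1.* By (P3), $L(g)\ge|\mathcal F|=L(g^\star)$ on $\mathcal T$. Consider any $g\in\mathcal T$ with $L(g)=|\mathcal F|$. The set where $|\mathcal P_g|>|\mathcal F|$ is null, and it is open by (P1), so it is empty. By (P1) again, $\mathcal P_g$ is locally constant, and hence equals a fixed graph $\mathcal P$. If $\mathcal P$ is not a forest, the hypothesis gives $g=g^\star$.

If $\mathcal P$ is a forest, fix a relabeling that makes it triangular. We recall why a triangular transport is determined by its diagonal signs. If $g$ and $g'$ have the same signs, then $m=(g')^{-1}\circ g$ is a triangular MPA with $m_k$ increasing in $x_k$. Suppose that $m_j=x_j$ for $j<k$. Then, for a.e. $x_{<k}$, the map $m_k(x_{<k},\cdot)$ preserves the conditional law of $x_k$. That law has a strictly increasing distribution function, so this increasing map is the identity. Continuity and induction give $m=\mathrm{Id}$.

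Thus only finitely many $g\in\mathcal T$ have $L(g)=|\mathcal F|$. Suppose that one of them has a forest graph and agrees with $g^\star$ on a set of positive measure. By (P3), $g-g^\star$ is flat at some point. The two maps then have the same graph and the same diagonal signs, so $g=g^\star$. A random anchor therefore excludes all other minimizers almost surely. ∎

*Proof of Lemma B.2.* Let $\pi$ be the product density and $\rho$ the other one. Both are analytic. Join coordinates $i\ne j$ when $\partial_i\partial_j\log\rho\not\equiv0$, and call the resulting connected components *blocks*. The density $\rho$ factors over a partition exactly when all mixed derivatives of $\log\rho$ across that partition vanish. So there are $c$ blocks, and they are mutually independent.

Given $g\in\mathcal T$, let $f=g$ if $\rho$ is the source and $f=g^{-1}$ if $\rho$ is the target. Then

$$
\log\rho=\sum_i\log\pi_i(f_i)+\log|\det J_f| . \tag{3}
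$$

Suppose that $\mathcal P_g(x)$ has $\kappa$ components. By (P2), the Taylor series of $g$ at $x$ splits into $\kappa$ invertible formal maps on disjoint groups of variables. So does the Taylor series of $g^{-1}$ at $g(x)$.

At the corresponding point, the Taylor series of the right side of (3) is a sum of $\kappa$ series, each involving one group. Hence $\partial_i\partial_j\log\rho$ is flat there whenever $i$ and $j$ lie in different groups. By analyticity, it vanishes identically. Each group is therefore a union of blocks, and $\kappa\le c$.

Now let $\mathcal F$ be a forest, take $g=g^\star$, and relabel so that $f$ is triangular. For $z\sim\rho$, the vectors $z_{<k}$ and $f_{<k}(z)$ determine each other. Since $\pi$ is a product, $f_k(z)$ is independent of $z_{<k}$. Let $\Phi_k$ be the distribution function of $\pi_k$. For each $t$, almost surely,

$$
\Pr(z_k\le t\mid z_{<k})=\Phi_k\big(f_k(z_{<k},t)\big),
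$$

with $1-\Phi_k$ in place of $\Phi_k$ if $f_k$ decreases in $z_k$.

By independence of the blocks, the left side is almost surely a function of the coordinates in the block of $k$. Since $\Phi_k$ is injective and $f_k$ is continuous, $f_k$ depends only on that block. Thus $f$ and $f^{-1}$ both act block by block, and $\mathcal F$ has at least $c$ components. ∎

*Proof of Lemma B.3.* Write $j^r_xv$ for the Taylor polynomial of $v$ of degree $r$ at $x$, called its *$r$-jet*. The $r$-jets at a point form an algebra of dimension $N_r=\binom{r+D}{D}$.

**1. Interpolation.** Let $V_r=\operatorname{span}\{\psi_k:|k|\le2r+1\}$. Up to the common factor $e^{-\|x\|_2^2/2}$, this is the space of polynomials of degree at most $2r+1$ in the coordinates $t_i=e^{x_i}$. Such polynomials realize arbitrary $r$-jets at any two distinct points. Indeed, choose an affine function $\lambda(t)$ equal to $0$ at one point and $1$ at the other, and use $\lambda^{r+1}P+(1-\lambda)^{r+1}Q$ with $\deg P,\deg Q\le r$.

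**2. A family of null events.** Fix $r$ and a map $\nu:[D]\to[D]$. Let $\Theta$ be the set of pairs $\theta=(x,\gamma)$ such that:

- $\gamma:\mathbb R^D\to\mathbb R^D$ is a polynomial map of degree at most $r+1$;
- for each $i$, the coordinate $\gamma_i$ does not involve variable $\nu(i)$;
- $J_\gamma(x)$ is invertible.

Then $\Theta$ is an open subset of a Euclidean space of dimension $n_r=D+D\binom{r+D}{D-1}=O(r^{D-1})$. Put $m_\theta=(g^\star)^{-1}\circ\gamma$ and define the linear map

$$
T_\theta v=j^r_x\big[(v\circ m_\theta)\,|\det J_{m_\theta}|-v\big].
$$

Let $\mathcal B_{r,\nu}$ be the event that some $\theta\in\Theta$ satisfies $T_\theta u=0$ and $\operatorname{rank}(T_\theta|_{V_r})>n_r$. The weights range over a compact product of intervals, and $T_\theta u$ is jointly continuous in the weights and $\theta$. Hence this event is $\sigma$-compact, and so measurable.

Condition on the weights with $|k|>2r+1$, and collect the others in $w\in\mathbb R^M$. The equation $T_\theta u=0$ becomes $A(\theta)w=b(\theta)$, with $A$ and $b$ smooth. Where a given minor of $A$ of size $n_r+1$ is nonzero, the equation expresses $n_r+1$ coordinates of $w$ smoothly in terms of $\theta$ and the other $M-n_r-1$ coordinates. Thus $w$ lies in a smooth image of an open subset of $\mathbb R^{M-1}$, which is null. There are finitely many minors, so $\Pr(\mathcal B_{r,\nu})=0$.

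**3. A violation forces one of these events.** Suppose that $g\in\mathcal T$, that $\mathcal P_g(x)$ is disconnected, and that $g-g^\star$ is not flat at $x$. The MPA $m=(g^\star)^{-1}\circ g$ then differs from the identity at some finite order $s\ge0$ at $x$.

By (P2), a full row would make $\mathcal P_g(x)$ connected. Hence the Taylor series of each $g_i$ omits some variable $\nu(i)$. For $r\ge s$, let $\gamma=j_x^{r+1}g$ and $\theta=(x,\gamma)\in\Theta$. The maps $m_\theta$ and $m$ have the same $(r+1)$-jet at $x$, and $m$ preserves $u$. Therefore $T_\theta u=0$. We claim that

$$
\operatorname{rank}(T_\theta|_{V_r})\ge\tfrac12N_{r-s}. \tag{4}
$$

If $s=0$, then $m(x)\ne x$. By Step 1, we can choose $v\in V_r$ with zero jet at $m(x)$ and an arbitrary jet at $x$. The rank is then $N_r$.

If $s\ge1$, then $m(x)=x$, and $T_\theta$ induces an operator $T$ on the algebra of $r$-jets at $x$. By Step 1, $T$ has the same rank as $T_\theta|_{V_r}$. Choose a coordinate function $\xi$ such that $h=\xi\circ m-\xi$ vanishes to order exactly $s$ at $x$. For $v\in\ker T$, we have, as $r$-jets,

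$$
T(\xi v)=(\xi\circ m)(v\circ m)\,|\det J_m|-\xi v=hv .
$$

Multiplication by $h$ has rank $N_{r-s}$, since its kernel consists of the jets vanishing to order greater than $r-s$. The subspace $\ker T$ has codimension $\operatorname{rank}T$, so $h\ker T$ has dimension at least $N_{r-s}-\operatorname{rank}T$. It lies in the image of $T$, which gives $2\operatorname{rank}T\ge N_{r-s}$. This proves (4).

For fixed $s$, the right side of (4) grows like $r^D$, so it exceeds $n_r$ for large $r$. Every violation therefore implies one of the countably many null events $\mathcal B_{r,\nu}$. ∎
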